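\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\alg}{\textsc{alg}}
\newcommand{\ross}{\textsc{ross}}
\newcommand{\Cost}{\mathrm{Cost}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{A Short Proof of the Competitive Ratio of ROSS in the Fluid Model, with Repairs for Actual Schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A job of length $L$ must finish by time $D$ on unreliable spot instances of price $1$ and reliable on-demand instances of price $K>1$. Bhuyan, Bhatia, Kodialam and Lakshman state that their scheduler \ross{} has competitive ratio $\rho=\max\{\sqrt K,\,1+(K-1)(2-D/L)\}$. Their minimax analysis is a fluid one: it replaces a random on-demand interval by a constant on-demand rate. In that fluid model we derive the exact ratio, for all $L$, $D$ and $K$, from one charging inequality. We also show that the statement is false for an actual random interval, so some change is unavoidable. The same inequality handles two repairs that alter only where the on-demand time is placed. One reacts to current availability and has ratio exactly $\rho$. The other is drawn in advance and comes arbitrarily close to $\rho$. Finally, we give a short proof of the matching lower bound for the class of fluid policies used in the original argument, and show that it does not extend to all online algorithms.
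\end{abstract}

\section{Introduction}

Cloud providers sell spare capacity cheaply as spot instances, which they may withdraw at any time. A job with a hard deadline can wait for this capacity only so long before it must move to on-demand instances, at $K$ times the price. Buying some on-demand time early insures against that event, and the scheduling question is how much insurance to buy.

Our subject is the answer given by Bhuyan, Bhatia, Kodialam and Lakshman~\cite{ross}. Their Randomized Online Spot Scheduler (\ross{}) reserves one randomly placed on-demand interval in an initial window. For job length $L$ and deadline $D$, their main theorem \cite[Theorem~2]{ross} gives its competitive ratio as
\begin{equation}\label{eq:rho}
\rho=\begin{cases}
\sqrt K & D\ge\theta L,\\
1+(K-1)\left(2-\frac DL\right) & D\le\theta L,
\end{cases}
\end{equation}
where $\theta=\frac{1+2\sqrt K}{1+\sqrt K}$. The proof restricts the adversary to a normal form and solves a minimax problem in four parameters. This takes a derivative, the root of a quadratic, a second optimization, and a separate discussion of tight deadlines.

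None of these steps is needed. During the window, some spot outage is covered by the reserve and the rest is spent idle. If the scheduler later runs out of slack, its extra on-demand work is at most the idle part, while the offline optimum must buy at least the covered part. It is therefore enough that the idle part be at most $\sqrt K$ times the covered part.

This view also exposes a gap. The calculation in \cite{ross} assumes that the reserve always covers its proportional share of the outage. That is true when the reserve is spread evenly as a fluid, but a single interval can miss the outage altogether. \emph{Read literally, the theorem is false.} We prove it in full in the model in which it was derived, and then repair the algorithm for actual schedules.

\smallskip
\noindent\textit{Main Contributions:}
\begin{itemize}
\item \textbf{A Short Proof:} In the fluid model, \ross{} has ratio exactly $\rho$ for all $0<L\le D$ and $K>1$ (Theorem~\ref{thm:main}(a)). One argument covers both deadline regimes and every availability pattern.

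\item \textbf{Actual Schedules:} Changing only the placement of the reserve removes the fluid assumption. The ratio is exactly $\rho$ for a placement that reacts to current availability. It is at most $\rho+(K-1)/(4\sqrt n)$ for a random placement over $n$ cells that is drawn in advance (Theorem~\ref{thm:main}(b,c)).

\item \textbf{Optimality Within a Class:} Three explicit traces give the lower bound $\rho$ for the fluid policies considered in the proof of \cite[Theorem~3]{ross} (Theorem~\ref{thm:lower}).

\item \textbf{Counterexamples:} For $D\ge\theta L$, a single interval drawn from any fixed distribution has ratio at least $(K+3\sqrt K)/4>\sqrt K$ (Proposition~\ref{prop:interval}). Also, $\rho$ is not a lower bound for all online algorithms (Proposition~\ref{prop:better}).
\end{itemize}

\section{Related Work}

Wu et al.~\cite{wu} studied this single-job problem and proposed the Uniform Progress policy, which spreads the work over the horizon. Their safety net rule, a final switch to on-demand when slack runs low, also appears in the multi-region system SkyNomad~\cite{nomad}. A queueing model for streams of jobs is treated in \cite{queue}.

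The closest work is \cite{ross}, and we know of no other proof of its theorems. The algorithm, its parameters, formula~\eqref{eq:rho} and the fluid rates all come from there. So does the observation that exhausting the scheduler's slack is costly for the optimum, which appears there as a threshold $\gamma^*$. We apply that observation to each run separately, and this is what replaces the minimax problem. Our lower-bound traces are explicit versions of the adversary strategies of \cite{ross}. The other tools are standard: stratified sampling, as in Monte Carlo quadrature~\cite{haber}, and, in one counterexample, a random threshold as in ski rental~\cite{kmmo}.

\section{System Model}

Fix $0<L\le D$ and $K>1$, and write $S=D-L$. The job needs $L$ units of work by time $D$. Two resources do work at unit rate:
\begin{itemize}
\item \textbf{Spot instances} have price $1$. They exist when $\alpha(t)=1$, where the \emph{trace} $\alpha:[0,D)\to\{0,1\}$ is a right-continuous step function. The remaining time is the \emph{outage}.
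\item \textbf{On-demand instances} have price $K$ and always exist.
\end{itemize}
The scheduler does not know the future of the trace. The trace is fixed before the scheduler makes its random choices.

\subsection{Competitive Analysis}

Let $W$ be the scheduler's total on-demand work. The offline optimum uses as much spot time as it can, so the two costs are
\begin{equation}\label{eq:cost}
\Cost=L+(K-1)W,\quad \OPT=L+(K-1)\gamma,
\end{equation}
where, with $a^+=\max\{a,0\}$,
\begin{equation}\label{eq:gamma}
\gamma=\Big(L-\int_0^D\alpha\Big)^+=\Big(\int_0^D(1-\alpha)-S\Big)^+ .
\end{equation}
Thus $\gamma$ is the outage in excess of $S$.

\begin{definition}
The competitive ratio of a scheduler \alg{} is $CR_{\alg}=\sup_\alpha \E[\Cost]/\OPT$.
\end{definition}

\subsection{Deadlines and the Fallback}

If $\phi(t)$ is the work done by time $t$, the \emph{slack} is $(D-t)-(L-\phi(t))$. It equals $S$ minus the idle time so far. When the slack reaches zero with work remaining, the scheduler \emph{falls back}: it runs on-demand until the job is complete. This rule guarantees the deadline. It is the convention of the pseudocode and the proofs in \cite{ross}.

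\subsection{Actual and Fluid Schedules}

Write $p(t)=1$ if the scheduler rents on-demand at time $t$, and $p(t)=0$ if it takes a spot instance when there is one and idles otherwise. On-demand work, spot work and idle time then accumulate at the respective rates
\begin{equation}\label{eq:rates}
p,\qquad (1-p)\alpha,\qquad (1-p)(1-\alpha).
\end{equation}
We call such schedules \emph{actual}. The \emph{fluid model} keeps \eqref{eq:cost}--\eqref{eq:rates} and the fallback, but lets $p$ and $\alpha$ be measurable functions with values in $[0,1]$.

\section{The Scheduler and Its Competitive Ratio}

Set
\begin{equation}\label{eq:par}
\delta=\frac{L}{1+\sqrt K},\quad u=\min\{S,\sqrt K\delta\},\quad z=\delta+u\le L.
\end{equation}
The \emph{window} $[0,z)$ contains a \emph{reserve} of $\delta$ units of on-demand time and $u$ unreserved units. Since $\sqrt K\delta=L-\delta$ and $L+(K-1)\delta=\sqrt KL$, the two cases of \eqref{eq:rho} merge into
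\begin{equation}\label{eq:merge}
\rho L=L+(K-1)(L-u)\ \ge\ \sqrt K L.
\end{equation}
Algorithm~\ref{alg:ross} is the scheduler analyzed in the proof of \cite[Theorem~2]{ross}, with the same $\delta$ and $z$. We leave the placement of the reserve as a parameter.

\begin{algorithm}[ht]
\caption{\ross{} with a general placement}\label{alg:ross}
\begin{algorithmic}[1]
\State On $[0,z)$, follow a \emph{placement} $p$ with $\int_0^z p=\delta$.
\State Then use $p=0$ while work and slack both remain.
\State If the slack vanishes with work remaining, fall back.
\end{algorithmic}
\end{algorithm}

We consider three placements.
\begin{enumerate}
\item \textbf{Fluid:} $p=\delta/z$ throughout the window. This is what the proof in \cite{ross} evaluates, since it credits every run with a fraction $1-\delta/z$ of the spot time in the window.

\item \textbf{Outage-first:} While some reserve is unspent, spend it at time $t$ if $\alpha(t)=0$ or if the unspent amount equals $z-t$. This uses the move ``spot if available, otherwise on-demand'', which \cite{ross} uses in its warm-up routine.

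\item \textbf{Stratified:} Cut the window into $n$ equal cells. Regard each cell as a circle, and reserve in it a uniformly rotated arc of length $\delta/n$, independently across cells. This placement does not look at the trace.
\end{enumerate}
The last two produce actual schedules.

\begin{theorem}\label{thm:main}
For all $0<L\le D$ and $K>1$, the competitive ratio of Algorithm~\ref{alg:ross} is
\begin{itemize}
\item[(a)] exactly $\rho$ in the fluid model, with the fluid placement;
\item[(b)] exactly $\rho$ with the outage-first placement;
\item[(c)] between $\rho$ and $\rho+\frac{K-1}{4\sqrt n}$ with the stratified placement.
\end{itemize}
\end{theorem}

The proof is in Section~\ref{sec:proofs}. For tight deadlines, the pseudocode of \cite{ross} begins with a ``greedy'' or ``uniform'' warm-up that its proof does not treat. A remark after our proof extends the three upper bounds to the greedy warm-up. We claim no guarantee for the uniform one.

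\subsection{Optimality Among Profile Policies}

The lower-bound argument of \cite{ross} describes a scheduler by one function $p:[0,D)\to[0,1]$, the same for all traces, which is followed in the fluid model until completion or fallback. We call this a \emph{profile policy}. For tight deadlines, that argument also requires a time $T$ such that
\begin{equation}\label{eq:T}
\int_0^T(1-p)\le S,\qquad p(t)\in\{0,1\}\ \text{ for } t\ge T.
\end{equation}

\begin{theorem}\label{thm:lower}
In the fluid model, every profile policy has competitive ratio at least $\sqrt K$. Every profile policy satisfying \eqref{eq:T} has competitive ratio at least $\rho$.
\end{theorem}

Fluid \ross{} satisfies \eqref{eq:T} with $T=z$, so it is optimal in this class.

\section{Counterexamples}

Theorems 2 and 3 of \cite{ross} are stated without the qualifications above. The next two results show that neither can be proved in that form. They are not used in the proofs of Theorems~\ref{thm:main} and~\ref{thm:lower}.

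\subsection{A Single Random Interval}

\begin{proposition}\label{prop:interval}
Let $D\ge\theta L$. Suppose the reserve in Algorithm~\ref{alg:ross} is one interval, drawn from any distribution that does not depend on the trace. Then the competitive ratio is at least $(K+3\sqrt K)/4$, which exceeds $\sqrt K$.
\end{proposition}

For $D>\theta L$ the pseudocode of \cite{ross} skips its warm-up and is exactly such a scheduler.\footnote{The prose of \cite{ross} reverses the pseudocode's test, and warms up while $(D-t)/(L-\phi(t))>\theta$. This does not help. For $D=2L$, both warm-ups keep $\phi(t)\ge t/2$, so the test stays true until the job ends. An outage on $[0,L)$ then gives a ratio of at least $(K+1)/2$.} At $K=9$, for example, its ratio is at least $4.5$, whereas \eqref{eq:rho} gives $3$.

\subsection{General Online Algorithms}

\begin{proposition}\label{prop:better}
Let $\varepsilon>0$. The following hold for actual schedules.
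\begin{itemize}
\item[(a)] If $D>L$ and the move ``spot if available, otherwise on-demand'' is allowed, some deterministic scheduler has ratio at most $1+\varepsilon$.
\item[(b)] If $D\ge2L$, some randomized scheduler that fixes all its on-demand time in advance, apart from the fallback, has ratio at most $c+\varepsilon$, where $c=\frac{1+\sqrt{2K-1}}2<\sqrt K$.
\end{itemize}
\end{proposition}

By part (b), the unrestricted lower bound fails even if the move in part (a) is forbidden.

\section{Proofs}\label{sec:proofs}

Split the outage in the window into its covered part and its idle part:
\[
x=\int_0^z p(1-\alpha),\qquad y=\int_0^z(1-p)(1-\alpha).
\]

\begin{lemma}\label{lem:charge}
Every run of Algorithm~\ref{alg:ross}, actual or fluid, satisfies
\[
\Cost\le\rho\cdot\OPT+(K-1)\,(y-\sqrt Kx)^+ .
\]
\end{lemma}

\begin{proof}
The placement is carried out in full. Indeed, the job cannot end before time $L\ge z$. Also $u\le S$, so the slack can vanish inside the window only when the rest of the window is reserved anyway.

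If there is no fallback, then $W=\delta\le L-u$.

If there is a fallback, the scheduler has idled through $S$ units of outage and covered $x$ more, so $\gamma\ge x$ by \eqref{eq:gamma}. It did $u-y$ units of spot work in the window, so $W\le L-u+y$.

In both cases
\[
W\le L-u+\sqrt K\gamma+(y-\sqrt Kx)^+ .
\]
Substitute this into \eqref{eq:cost} and use \eqref{eq:merge}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
For the lower bounds, let the outage be $[z,z+S)$, so that $\OPT=L$. With any placement, the scheduler does $u$ units of spot work in the window. It has then either finished, or it idles until it falls back. Hence $W=L-u$ and $\Cost=\rho L$.

For the upper bounds, we estimate the last term in Lemma~\ref{lem:charge}.

(a) Here $y=(u/\delta)x\le\sqrt Kx$, so the term is zero.

(b) The scheduler idles in the window only after the whole reserve has been spent on outage. So either $y=0$, or $x=\delta$ and $y\le u\le\sqrt Kx$. Again the term is zero.

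(c) Put $Y=y-\sqrt Kx$. Since $\E[p(t)]=\delta/z$, the computation in (a) gives $\E Y\le0$. The sum $x+y$ is not random, and $x$ is a sum of $n$ independent terms with values in $[0,\delta/n]$. Therefore
\[
\operatorname{Var}Y=(1+\sqrt K)^2\operatorname{Var}x\le(1+\sqrt K)^2\frac{\delta^2}{4n}=\frac{L^2}{4n}.
\]
It follows that $\E[Y^+]\le\frac12\E|Y-\E Y|\le L/(4\sqrt n)$. Since $L\le\OPT$, the claim follows.
\end{proof}

\noindent\textit{Remark (greedy warm-up).} This warm-up runs ``spot if available, otherwise on-demand'' while $(D-t)/(L-\phi(t))\le\theta$. It never idles, so it ends at $\xi=L-u-u/\sqrt K$. The pseudocode then uses the window $[\xi,L)$ and a reserve $\delta'=u/\sqrt K\le\delta$, which again leaves $u$ units unreserved. Define $x$ and $y$ on this window. Without a fallback, $W\le\xi+\delta'=L-u$. The fallback case is unchanged, and so are steps (a)--(c) with $\delta'$ in place of $\delta$. The three upper bounds therefore persist. Equality need not: this variant has $W\le(S+\gamma)+(L-\xi)\le\gamma+3S$, so its ratio tends to $1$ as $S\to0$.

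\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
Let $t_0=S+\delta$.

Suppose $\int_0^{t_0}p\le\delta$, and let the outage be $[0,t_0)$. The policy exhausts its slack by time $t_0$, before any spot instance appears. It pays $KL$, while $\OPT=L+(K-1)\delta=\sqrt KL$.

Suppose instead $\int_0^{t_0}p>\delta$, and let the outage be $[0,S)$, so that $\OPT=L$. If the job is unfinished at $t_0$, then $W\ge\int_0^{t_0}p>\delta$. If it is finished, it received at most $\delta$ units of spot work, so $W\ge L-\delta>\delta$. Either way $\Cost\ge\sqrt KL$. This proves the first claim.

Now assume \eqref{eq:T}. Let the outage be the first $S$ units of the set $\{t\ge T:p(t)=0\}$, or the whole set if it is smaller. Then $\OPT=L$. The policy does at most $S$ units of spot work before $T$. It does none afterwards, because it would first have to idle for $S$ units and so fall back. Thus $W\ge L-S$, and the ratio is at least $1+(K-1)(2-D/L)$. The larger of the two bounds is $\rho$.
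\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:interval}}]
Here $z=L$ and $u=L-\delta\le S$. The intervals $[0,u/2)$ and $[L-u/2,L)$ are separated by a gap of length $\delta$, so the reserve misses at least one of them, up to endpoints. Hence one of them, call it $J$, is missed with probability at least $1/2$. Let the outage be
\[
J\cup[L,\,L+S-u/2).
\]
It has length $S$, so $\OPT=L$.

Every run has $W\ge\delta$. If the reserve misses $J$, the scheduler idles through the whole outage and falls back with $u/2$ units of work left. So $\E W\ge\delta+u/4$, and the ratio is at least
\[
\sqrt K+\frac{(K-1)u}{4L}=\sqrt K+\frac{K-\sqrt K}{4}.\qedhere
\]
\end{proof}

This example does not depend on spot instances returning at the very moment the slack vanishes. Prolonging the outage by a small $\eta>0$ keeps the bound on $\E W$ and raises $\OPT$ by only $(K-1)\eta$.

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:better}}]
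(a) Fix $0<\eta<S$. Use spot instances whenever they exist, idle through the first $S-\eta$ units of outage, and cover all later outage on-demand. The slack stays at least $\eta$, so there is no fallback. By \eqref{eq:gamma}, $W\le\gamma+\eta$. The ratio is thus at most $1+(K-1)\eta/L$, and we take $\eta$ small.

(b) We have $c>1$, and strict concavity of the square root gives $c<\sqrt K$. Run Algorithm~\ref{alg:ross} with the window $[0,L)$ and a stratified reserve whose length $\Delta$ is uniform on $[0,L/c]$. Let $b\le L$ be the amount of outage in the window. The unreserved time is $L-\Delta\le S$, so the two cases in the proof of Lemma~\ref{lem:charge} give
\[
W\le\Delta+b\,\mathbf 1\{x\le\gamma\}.
\]
Given $\Delta$, the variable $x$ has mean $\Delta b/L$ and variance at most $L^2/(4n)$. With $\eta=Ln^{-1/3}$, Chebyshev's inequality yields
\begin{align*}
b\,\PP(x\le\gamma)&\le b\,\PP\Big(\frac{\Delta b}{L}\le\gamma+\eta\Big)+\frac{L^3}{4n\eta^2}\\
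&\le c(\gamma+\eta)+\eta/4 .
\end{align*}
Hence $\E W\le L/(2c)+c\gamma+(c+\frac14)\eta$. Our choice of $c$ satisfies $1+(K-1)/(2c)=c$, so
\[
\E[\Cost]\le c\cdot\OPT+(K-1)\left(c+\tfrac14\right)Ln^{-1/3}.
\]
Since $L\le\OPT$, a large enough $n$ gives the claim.
\end{proof}

\section{Final Thoughts}

The ratio $\rho$ follows from two facts about a run that falls back: $W\le L-u+y$ and $\gamma\ge x$. Any placement that keeps $y\le\sqrt Kx$ attains it, for loose and tight deadlines alike. The fluid placement analyzed in \cite{ross} has this property, and so does the outage-first placement. Stratified sampling has it approximately, and a single random interval does not. As in the analysis of \cite{ross}, switching between instances is free throughout. The repaired placements may switch many times, and we have not analyzed them under changeover delays.

\begin{thebibliography}{9}

\bibitem{ross}
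N.~Bhuyan, R.~Bhatia, M.~Kodialam, and T.~V. Lakshman, ``Exploiting spot instances for time-critical cloud workloads using optimal randomized strategies,'' arXiv:2601.14612, 2026.

\bibitem{wu}
Z.~Wu, W.-L. Chiang, Z.~Mao, Z.~Yang, E.~Friedman, S.~Shenker, and I.~Stoica, ``Can't be late: Optimizing spot instance savings under deadlines,'' in \emph{Proc. USENIX NSDI}, pp.~185--203, 2024.

\bibitem{nomad}
Z.~Li, T.~Xia, Z.~Mao, \emph{et al.}, ``SkyNomad: On using multi-region spot instances to minimize AI batch job cost,'' arXiv:2601.06520, 2026.

\bibitem{queue}
N.~Bhuyan, R.~Bhatia, M.~Kodialam, and T.~V. Lakshman, ``Opportunistic scheduling for optimal spot instance savings in the cloud,'' arXiv:2601.12266, 2026.

\bibitem{haber}
S.~Haber, ``A modified Monte-Carlo quadrature,'' \emph{Mathematics of Computation}, vol.~20, pp.~361--368, 1966.

\bibitem{kmmo}
A.~R. Karlin, M.~S. Manasse, L.~A. McGeoch, and S.~Owicki, ``Competitive randomized algorithms for nonuniform problems,'' \emph{Algorithmica}, vol.~11, pp.~542--571, 1994.

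\end{thebibliography}
\end{document}
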